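# Counting contexts against neurons: a square-root threshold for maximum entropy networks with binary gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Which features of connectivity are shared by most networks that solve a task? Hruza and Ostojic addressed this question by maximizing the entropy of single-neuron weights in a gain-modulated network that selects one of $K$ stimuli according to context. Their calculation first sends the number of neurons $N$ to infinity. Here we ask how many contexts it can accommodate at a given $N$. We draw a network uniformly from the exact solutions of their constraints. The gains are binary, the weight scale $\sigma$ is fixed with $\sigma^4>4$, and $K\to\infty$ with $K\log^2N=o(N)$. We prove that the distribution of weights converges to the large-$K$ maximum entropy prediction if and only if $K=o(\sqrt N)$. Beyond this threshold, interference between contexts creates a quartic potential for the readout weights. For $K^2/N\to\lambda\in(0,\infty)$ and $\sigma^4\ge22$ we determine their limiting density, which has two peaks above a critical $\lambda$. For $K^2/N\to\infty$ and $\sigma^4\ge9$ the readout becomes binary: almost all of its weights approach $\pm\sigma$. We show that this last conclusion can fail when $\sigma^4$ is close to $4$.

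## Significance Statement

Statistical theories of connectivity often treat the neurons as infinitely many and the task as fixed. For a basic model of flexible behavior, we show that this approximation fails once the number of contexts reaches the square root of the number of neurons. With many more contexts, though still far fewer than neurons, and a large enough weight scale, a typical solution has positive and negative output synapses of nearly equal strength. No constraint or learning rule asks for this quantization.

## 1 Introduction

A task rarely determines a network uniquely, so a theory of connectivity has to describe a large set of solutions. One approach is to study a solution drawn at random [1]. Another is to select the distribution of weights with the largest entropy [2]. Hruza and Ostojic [3] took the second route for context-dependent input selection, a task modeled on experiments on flexible decisions [4]. They found populations of neurons, defined by their gains, with Gaussian weights inside each population. They also showed that the neurons are independent when the task is imposed on average over networks.

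Here we ask whether an individual solution looks like this when the number of contexts $K$ grows with the number of neurons $N$. Counting parameters suggests that it should whenever $K\ll N$, since there are about $K^2$ constraints on about $NK$ weights. However, only $N$ of these weights belong to the readout, and all $K^2$ task constraints share them.

We find that the relevant parameter is $K^2/N$. We work with binary gains, a fixed weight scale with $\sigma^4>4$, and $1\ll K\ll N/\log^2N$. In this range the maximum entropy prediction holds exactly when $K^2/N\to0$. For $\sigma^4\ge22$ we determine what replaces it at every other limiting value of $K^2/N$. The readout distribution flattens, splits into two peaks, and finally concentrates on two points. The covariances of the limiting distribution stay the same throughout, so second-order statistics do not reveal the change.

## 2 Context-dependent input selection at finite size

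### 2.1 Uniformly sampled networks

In the gain-modulated linear network of [3], neuron $i$ has a readout weight $w_i\in\mathbb R$, input weights $I_i\in\mathbb R^K$ and gains $D_i\in\{0,1\}^K$. Given stimuli $u\in\mathbb R^K$ in context $c$, the output $N^{-1}\sum_{i,a}w_iD_{ic}I_{ia}u_a$ should equal $u_c$. The readout, and the input weights of each stimulus, have mean square $\sigma^2$.

From now on we replace $(w,I)$ by $(w/\sigma,\sigma I)$. The constraints become

$$
\frac1N\sum_iw_iD_{ic}I_{ia}=\delta_{ac},\qquad \frac1N\sum_iw_i^2=1,\qquad \frac1N\sum_iI_{ia}^2=\sigma^4 .\tag{1}
$$

A *uniform solution* is a sample from the microcanonical measure of (1). This is Lebesgue measure on the weights and counting measure on the gains, multiplied by one Dirac delta per constraint and normalized. Our standing assumption, as $N\to\infty$, is

$$
\sigma^4>4\text{ is fixed},\qquad K\to\infty,\qquad K\log^2N=o(N),\qquad K^2/N\to\lambda\in[0,\infty].\tag{2}
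$$

The first condition is the admissible range found in [3] for large $K$. We set

$$
\eta=\sigma^4-4,\qquad b=4/\eta,\qquad T=N+K^2 .
$$

### 2.2 Volume of input weights

Let $V$ be the $N\times K$ matrix with rows $w_iD_i^\top$, and let $M=V^\top V/N$. If $M$ is singular there is no solution. Otherwise put $\Delta_a=((4M)^{-1})_{aa}-1$. The input weights of stimulus $a$ satisfy (1) precisely when

$$
I_{\cdot a}=VM^{-1}e_a+r_a,\qquad V^\top r_a=0,\qquad |r_a|^2=N\eta(1-b\Delta_a).\tag{3}
$$

For each $a$, the linear constraints contribute a Jacobian proportional to $(\det M)^{-1/2}$, and the norm constraint contributes $|r_a|^{N-K-2}$. Take as *reference law* a uniform $w$ on the sphere $|w|^2=N$ together with independent fair gains. Relative to this law, $(w,D)$ has density proportional to

$$
W=\det(4M)^{-K/2}\prod_{a=1}^K(1-b\Delta_a)_+^{(N-K-2)/2},\tag{4}
$$

with $W=0$ for singular $M$. Given $(w,D)$, the $r_a$ are independent and uniform on their spheres.

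The readout is therefore weighted by $\Omega(w)=\mathbb E_DW$. The main work is to evaluate this average (Appendix A).

**Proposition 1.** *Assume (2) and fix $L\ge1$. For $w$ on the sphere, let $S=\{i:|w_i|\le L\}$ and*

$$
\kappa_L=\frac1N\sum_{i\in S}w_i^4,\qquad f_L=\frac1N\sum_{i\notin S}w_i^2,\qquad \Psi_L=bN-\frac12\sum_{i\in S}\log(1+bw_i^2).
$$

*The following hold uniformly in $w$.*

*(i) $\log\Omega(w)\le\Psi_L-\frac{K^2}4\log(1+2b\kappa_L)+o(T)$.*

*(ii) If $\max_i|w_i|\le L$, then equality holds in (i).*

*(iii) If $f_L\ge1/L$, then $\log\Omega(w)\le\Psi_L-\frac{K^2}4\,\frac{2bL}{1+2bL}+o(T)$.*

The term of order $K^2$ has a simple interpretation. For random gains, the overlap between two contexts has variance proportional to the fourth moment of the readout. Cancelling these overlaps uses up part of the norm of the input weights, which shrinks the spheres in (3). Each of the roughly $K^2/2$ pairs of contexts thus favors a readout with a small fourth moment.

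## 3 Distribution of weights

Write $\kappa(\nu)=\int w^4\,d\nu$. For finite $\lambda$, define a probability density by

$$
\nu_\lambda(w)\propto\frac{e^{-\alpha w^2-gw^4}}{\sqrt{1+bw^2}},\qquad \int w^2\,d\nu_\lambda=1,\qquad g=\frac{\lambda b}{2\,(1+2b\,\kappa(\nu_\lambda))}.\tag{5}
$$

These equations determine $\alpha$ and $g$ uniquely (Appendix B.1). Let $\nu_\infty$ be uniform on $\{-1,1\}$.

Fix $k\ge1$, and let $\rho_\lambda$ be the law of $(w,(D_a,I_a)_{a\le k})$ given by

$$
w\sim\nu_\lambda,\qquad I_a=2w(2D_a-1)+\sqrt\eta\,\xi_a .\tag{6}
$$

Here $w$, the fair bits $D_a$ and the standard Gaussians $\xi_a$ are independent. Let $\hat\rho$ be the empirical distribution of $(w_i,(D_{ia},I_{ia})_{a\le k})$ over the neurons of a uniform solution. Convergence of $\hat\rho$ means weak convergence in probability.

**Theorem 2.** *Assume (2).*

*(a) $\hat\rho\to\rho_0$ if and only if $\lambda=0$.*

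*(b) If $0<\lambda<\infty$ and $\sigma^4\ge22$, then $\hat\rho\to\rho_\lambda$.*

*(c) If $\lambda=\infty$ and $\sigma^4\ge9$, then $\hat\rho\to\rho_\infty$.*

The theorem and the next two propositions are proved in Appendix B.

### 3.1 From one peak to two

The family (5) passes continuously from a bell-shaped readout to a binary one.

**Proposition 3.** *As $\lambda$ increases to infinity, $\kappa(\nu_\lambda)$ decreases strictly to $1$. There is a critical value $\lambda_c\in(0,\infty)$ such that the density has a local maximum at $0$ for $\lambda<\lambda_c$. For $\lambda>\lambda_c$ it has a local minimum at $0$ and exactly two peaks. As $\sigma\to\infty$,*

$$
\frac{\lambda_c}{\sigma^4}\to\frac12\left(\frac{\Gamma(3/4)}{\Gamma(1/4)}\right)^2=0.0571\ldots
$$

At large weight scale, the two peaks therefore appear near $K=0.24\,\sigma^2\sqrt N$.

### 3.2 Small weight scale

There is a second way to avoid interference. A few neurons can take very large weights and arrange their gains so that the overlaps vanish. Such arrangements are rare, but near $\sigma^4=4$ they outweigh the binary readout. Theorem 2(c) therefore needs some lower bound on $\sigma$ beyond (2).

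**Proposition 4.** *Assume (2) with $\sigma^4<4+8/15$ and $N\log N=o(K^2)$, and let $K+1$ be a power of two. For every fixed $L\ge1$ and $\varepsilon>0$, with probability tending to one,*

$$
f_L\ge1-\sqrt{15\eta/8}-\varepsilon .
$$

*In particular, $\hat\rho$ does not converge to $\rho_\infty$.*

## 4 Comparison to maximum entropy networks

Let $p_K$ be the maximum entropy distribution of [3] for binary gains. It is defined by replacing the averages in (1) by expectations. Its large-$K$ limit is the law in Theorem 2(a) (Appendix C).

**Proposition 5.** *For fixed $\sigma^4>4$, the law of $(w,(D_a,I_a)_{a\le k})$ under $p_K$ converges weakly to $\rho_0$ as $K\to\infty$.*

This refines the large-$K$ calculation of [3], which sets each neuron's mean gain to $1/2$ and obtains a Gaussian readout. The mean gain fluctuates on the scale $K^{-1/2}$, and these fluctuations produce the factor $(1+bw^2)^{-1/2}$ in (5).

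The covariances found in [3] remain valid for every $\rho_\lambda$. In the original units, and conditionally on $D_1,\dots,D_k$, Eq. (6) gives variance $\sigma^2$ to each weight, together with

$$
\operatorname{Cov}(w,I_a)=4(D_a-\tfrac12),\qquad \operatorname{Cov}(I_a,I_c)=\frac{16}{\sigma^2}(D_a-\tfrac12)(D_c-\tfrac12)\quad(a\ne c).
$$

What changes with $\lambda$ is the shape of each population. At $\lambda=\infty$ it consists of two separate clusters, one for each sign of the readout.

## 5 Discussion

We have located the number of contexts at which exact solutions stop resembling maximum entropy networks. The readout has entropy of order $N$, while interference between contexts contributes a term of order $K^2$. Their competition gives both the threshold and the quartic potential in (5).

Hard and averaged constraints are known to produce different ensembles when the constraints are extensive in number, as for degree sequences of random graphs [5]. A fixed number of unbounded constraints can instead cause localization [6]. Theorem 2 shows the discrepancy directly in the distribution of single weights, while the constraints are still a vanishing fraction of the parameters.

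The closest phenomenon we know in neural networks was found by van Meegen and Sompolinsky [7]. Their mean-field theory of Bayesian classifiers gives discrete readouts for sigmoidal neurons and Gaussian readouts for linear ones. Baglioni et al. [8] describe the condensation of readout weight onto a few units, and Li and Sompolinsky [9] analyze Bayesian gated linear networks with prescribed gates. Here the gains are sampled along with the weights, and for $\sigma^4\ge22$ we obtain the whole crossover to a discrete readout rigorously.

For equal weights, Proposition 1 is related to counting partial Hadamard matrices [10,11]. Our estimate is coarser than those counts, but it allows unequal weights and includes the fluctuations of each neuron's mean gain. Lemma A1(b) is a soft analogue of Odlyzko's subspace bound [12]. The lower bound adapts Qaqish's construction of correlated binary variables [13] and the linear feedback of the self-balancing walk [14].

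We do not claim that the constants $9$ and $22$ are optimal, and we have not located the boundary of the regime in Proposition 4. Continuous gains and $K$ proportional to $N$ remain open. Our results concern uniform solutions of the gain-modulated linear model. Whether training produces the same two peaks could be tested by measuring the fourth moment of the readout.

## Appendix A. Volume calculation

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\mathrm{KL}$ for relative entropy. The matrix $P$ projects orthogonally to the all-ones vector $\mathbf 1$. Constants $C$ and error terms may depend on $b$ and $L$, but not on $w$. A quantity is *negligible* if, for every $C$, it is eventually below $e^{-CT}$. Put $x_i=w_i^2/\sqrt N$.

### A.1 Two inequalities for random signs

**Lemma A1.** *Let $s$ be a vector of independent fair signs, $B$ a matrix with columns $u_i$, $t>0$, and $y,h$ arbitrary vectors.*

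*(a) If $t|u_i|^2\le\varepsilon\le1/2$ for all $i$, then*

$$
\mathbb E\,e^{h\cdot s-t|Bs-y|^2/2}\le\det(\mathrm{Id}+tBB^\top)^{-1/2}\exp\Big(\frac{|h|^2}{2(1-\varepsilon)}+\varepsilon t|B|^2\Big).
$$

*(b) For every $B$,*

$$
\mathbb E\,e^{-t|Bs-y|^2/2}\le\exp\Big(-\tfrac12\operatorname{tr}\big[\mathrm{Id}-(\mathrm{Id}+tBB^\top)^{-1}\big]\Big).
$$

*Proof.* (a) Replace the signs by Gaussians one at a time, integrating each out. At step $i$ the integrand is proportional to $e^{-q_is_i^2/2+\ell s_i}$, where $\ell$ depends on the remaining signs. The number $q_i$ is a diagonal entry of a Schur complement, so it is deterministic and $0\le q_i\le t|u_i|^2$. For $\xi_i\sim\mathcal N(0,1/(1-q_i))$,

$$
e^{-q_i/2}\cosh\ell\le e^{q_i^2}\sqrt{1-q_i}\,e^{\ell^2/2}=e^{q_i^2}\,\mathbb E\,e^{-q_i\xi_i^2/2+\ell\xi_i}.
$$

The accumulated factor is at most $e^{\varepsilon t|B|^2}$. The final Gaussian vector has covariance $\Sigma$ with $\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}/(1-\varepsilon)$. Completing the square bounds its integral by $e^{h^\top\Sigma h/2}\det(\mathrm{Id}+tB\Sigma B^\top)^{-1/2}$, which proves (a).

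(b) For $q\ge0$,

$$
e^{-q/2}\cosh\ell\le e^{-\min(q,1)/2}\,e^{\ell^2/(2\max(q,1))}.
$$

For $q\le1$ this is $\cosh\ell\le e^{\ell^2/2}$. For $q>1$, put $m=\ell/q$ and use $\mathbb Ee^{-q(s_1-m)^2/2}\le\mathbb Ee^{-(s_1-m)^2/2}\le e^{-1/2}$.

Let $\phi_Q(y)=e^{-y^\top Qy/2}$ with $0\preceq Q\preceq t\,\mathrm{Id}$, and let $q=u_i^\top Qu_i$. The inequality gives

$$
\mathbb E\,\phi_Q(y+s_iu_i)\le e^{-\min(q,1)/2}\phi_{Q'}(y),\qquad Q'=Q-\frac{Qu_iu_i^\top Q}{\max(q,1)}\succeq0 .
$$

Moreover, $\operatorname{tr}(Q-Q')\le t\min(q,1)$ and

$$
y^\top Q'y\le\min_{z\in\mathbb R}\big[(y+zu_i)^\top Q(y+zu_i)+z^2\big].
$$

Iterate from $Q=t\,\mathrm{Id}$. The last display shows that the final matrix is at most $t(\mathrm{Id}+tBB^\top)^{-1}$. Summing the decrements of the trace proves (b). ∎

### A.2 Upper bounds

**Expansion of the weight.** Let $s_i=2D_i-\mathbf 1$, and define

$$
Z_i=\frac{\mathbf 1\cdot s_i}{\sqrt K},\qquad G=\frac1N\sum_iw_i^2s_is_i^\top,\qquad \zeta=\frac1N\sum_iw_i^2Z_i^2,\qquad\Delta=\sum_a\Delta_a .
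$$

Suppose $W>0$. The matrices $4M$ and $G$ have the same compression to $\mathbf 1^\perp$. Its $K-1$ eigenvalues $1+\epsilon_j$ satisfy $\sum_j\epsilon_j=1-\zeta$. Interlacing gives

$$
\Delta\ge\sum_j\frac1{1+\epsilon_j}-K=\zeta-2+\Phi,\qquad \Phi:=\sum_j\frac{\epsilon_j^2}{1+\epsilon_j}.\tag{A1}
$$

Applying $\log z\le z-1$ to the eigenvalues of $(4M)^{-1}$ and to the other factors in (4) gives

$$
W\le e^{-b_NN\Delta/2}\le e^{bN},\qquad b_N=\frac{b(N-K-2)-K}{N}\to b.\tag{A2}
$$

**Spectral concentration.** Let $\varepsilon\to0$ so slowly that $\varepsilon^3K\to\infty$ and $K\log N=o(\varepsilon^3N)$. Write $A\approx z$ if $A-z\,\mathrm{Id}$ is the sum of a symmetric matrix of rank $o(K)$ and one of operator norm $o(1)$.

By (A1) and (A2), configurations with $\Phi>T/(\varepsilon N)$ contribute negligibly to $\Omega(w)$. For the others $\Phi=o(K)$, so $G\approx1$. Outside an event of negligible probability we also have

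$$
G_S:=\frac1N\sum_{i\in S}w_i^2s_is_i^\top\approx1-f_L,\qquad G'_S:=\frac1N\sum_{i\in S}w_i^4s_is_i^\top\approx\kappa_L.\tag{A3}
$$

To see this, let $A$ be either matrix and $z$ its constant diagonal entry. Then

$$
\operatorname{tr}(A^{1/2}-\sqrt z\,\mathrm{Id})^2=2Kz-2\sqrt z\operatorname{tr}A^{1/2}.
$$

This has mean at most $\sqrt K\,\mathbb E|A-z\,\mathrm{Id}|=O(K^{3/2}/\sqrt N)=o(K)$. As a nuclear norm, $\operatorname{tr}A^{1/2}$ is convex and $C\sqrt{K/N}$-Lipschitz in the signs. Talagrand's inequality [15] states that a convex $\ell$-Lipschitz function of independent signs deviates from its mean by $t$ with probability at most $Ce^{-t^2/(C\ell^2)}$. For $t=\varepsilon K$ this is negligible, which proves (A3).

Let $\mathcal E$ be the event that $W>0$, $\Phi\le T/(\varepsilon N)$ and (A3) holds.

**Removing large eigenvalues.** On $\mathcal E$, at most $r=2T/(\varepsilon^3N)$ of the $\epsilon_j$ exceed $\varepsilon$. The matrix $X=\sqrt N(G-\mathrm{Id})$ can therefore be written as $X'+Y_0$, where

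$$
|X'|^2\le(1+\varepsilon)N\Phi,\qquad \operatorname{rank}Y_0\le r+2,\qquad |Y_0|\le2K\sqrt N .
$$

The extra rank $2$ accounts for the compression. Rounding eigenvalues and eigenvectors gives a $1$-net, in Frobenius norm, of such symmetric matrices $Y_0$. Its size is $e^{O(rK\log N)}=e^{o(T)}$. Some $Y$ in the net has $|X-Y|^2\le(1+\varepsilon)^2N\Phi+2/\varepsilon$. With $b'=b_N/(1+\varepsilon)^2$, we obtain, up to a negligible term,

$$
\Omega(w)\le e^{bN+o(T)}\sup_Y\mathbb E\Big[1_{\mathcal E}\exp\Big(-\frac{b'}2\sum_{i\in S}w_i^2Z_i^2-b'\sum_{c<a}(X-Y)_{ca}^2\Big)\Big].\tag{A4}
$$

**Proof of Proposition 1(i).** Condition on the signs outside $S$, and reveal the remaining signs one context at a time. The vector $((X-Y)_{ca})_{c<a}$ equals $B_as_{\cdot a}-y_a$, where $B_a=(x_is_{ic})_{c<a,\,i\in S}$ and $y_a$ are already known. Put $\varepsilon'=2bL^4K/N$ and

$$
R_{ia}=\frac1{\sqrt K}\sum_{c\le a}s_{ic},\qquad \pi_{iK}=b'w_i^2,\qquad\pi_{i,a-1}=\pi_{ia}-\frac{\pi_{ia}^2}{(1-\varepsilon')K}.
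$$

Apply Lemma A1(a) with $t=2b'$ and $h_i=-\pi_{ia}R_{i,a-1}/\sqrt K$. With all sums over $i\in S$,

$$
\mathbb E\big[e^{-\frac12\sum\pi_{ia}R_{ia}^2-b'|B_as_{\cdot a}-y_a|^2}\,\big|\,\text{past}\big]\le\frac{e^{-\frac12\sum\pi_{i,a-1}R_{i,a-1}^2-\frac1{2K}\sum\pi_{ia}+o(K)}}{\det(\mathrm{Id}+2b'B_aB_a^\top)^{1/2}}.
$$

The determinant depends only on the past. Iterating therefore shows that the exponential in (A4), multiplied by all the denominators, has expectation at most $\exp(-\frac1{2K}\sum_{i,a}\pi_{ia}+o(K^2))$.

Each $B_aB_a^\top$ is a principal submatrix of $G'_S$. On $\mathcal E$, the product of the denominators is thus $(1+2b\kappa_L)^{K^2/4}e^{o(K^2)}$. Finally, $1/\pi_{i,a-1}-1/\pi_{ia}=(1+o(1))/K$ when $w_i\neq0$, so

$$
\frac1K\sum_a\pi_{ia}=\log(1+bw_i^2)+o(1).
$$

This proves (i). ∎

**Proof of Proposition 1(iii).** Now condition on the signs in $S$, and take $B_a=(x_is_{ic})_{c<a,\,i\notin S}$. Then $B_aB_a^\top$ dominates a principal submatrix of $L^2(G-G_S)$. On $\mathcal E$ we have $G-G_S\approx f_L\ge1/L$. Hence all but $o(K)$ eigenvalues of $B_aB_a^\top$ are at least $L-o(1)$.

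The same iteration, using Lemma A1(b), gives the factor

$$
\exp\Big(-\frac{K^2}4\,\frac{2bL}{1+2bL}+o(K^2)\Big).
$$

By the central limit theorem, the remaining average over the signs in $S$ is $e^{o(N)}\prod_{i\in S}(1+bw_i^2)^{-1/2}$. ∎

### A.3 Signs with prescribed correlations

**Lemma A2.** *Fix $c_0>0$, and let $n\to\infty$ with $\varepsilon\log n\to0$. Suppose that the symmetric $n\times n$ matrix $\Sigma$ has unit diagonal and spectrum in $[c_0,2]$, and that $\sum_{c\ne a}\Sigma_{ac}^2\le\varepsilon$ for every $a$. For large $n$ there is a law $Q$ on $\{\pm1\}^n$ with*

$$
|\mathbb E_Qss^\top-\Sigma|\le\frac1n,\qquad \mathrm{KL}(Q\,\|\,\text{uniform})\le-\Big(\frac12+o(1)\Big)\log\det\Sigma+\frac1n,
$$

*uniformly in $\Sigma$.*

*Proof.* Write $\Sigma=(\mathrm{Id}+F)\operatorname{diag}(d)(\mathrm{Id}+F)^\top$ with $F$ strictly lower triangular. The Schur complement formula gives

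$$
1-d_a=\sum_cF_{ac}^2d_c\le\varepsilon/c_0 .
$$

Thus $\sum_cF_{ac}^2=O(\varepsilon)$ and $\|\mathrm{Id}+F\|\le2$.

Put $\tau=(\varepsilon\log n)^{1/4}$, and generate the signs successively with $m_a=\sum_{c<a}F_{ac}\xi_c$. As long as $|m_1|,\dots,|m_a|\le\tau$, give $s_a$ conditional mean $m_a$ and set $\xi_a=s_a-m_a$. From the first violation onward, let $s_a=\xi_a$ be a fresh fair sign.

The $\xi_a$ are martingale differences bounded by $2$. By Azuma's inequality, a violation has probability $p\le2ne^{-\tau^2/(C\varepsilon)}$, which decays faster than every power of $n$. The variances $\tilde d_a=\mathbb E\xi_a^2$ satisfy

$$
\tilde d_a=1-\sum_cF_{ac}^2\tilde d_c+O(np),
$$

so $\max_a|\tilde d_a-d_a|=O(np)$. The $\xi_a$ are uncorrelated, and $s=(\mathrm{Id}+F)\xi$ unless a violation occurs. This proves the first claim.

A sign with mean $m$ has relative entropy at most $(1+m^2)m^2/2$. The chain rule therefore bounds the total by $\frac{1+\tau^2}2\sum_a(1-\tilde d_a)$. Since $\sum_a(1-d_a)\le-\log\det\Sigma$, the second claim follows. ∎

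### A.4 Lower bound

We prove Proposition 1(ii) by a change of measure. For laws $Q,R$, a function $F\ge0$ and an event $\mathcal G$, Jensen's inequality gives

$$
\log\mathbb E_RF\ge\mathbb E_Q[\log F\mid\mathcal G]-\frac{\mathrm{KL}(Q\|R)+\log2}{Q(\mathcal G)}.\tag{A5}
$$

**A pointwise bound.** Let $n=K+1$. Fair signs $s_i\in\{\pm1\}^n$, indexed from $0$, produce fair gains $D_{ia}=(1-s_{i0}s_{ia})/2$. In this subsection $Z_i,G,\zeta,P$ are formed in dimension $n$. Put $E=P(G-\mathrm{Id})P$, so that $\operatorname{tr}E=1-\zeta$.

We have $4M=BGB^\top$, where $B$ has rows $(e_a-e_0)^\top$. These rows span $\mathbf 1^\perp$. If $\|E\|<1$, it follows that $B^\top(4M)^{-1}B$ is the inverse of $P+E$ on that space. Since $Be_a=e_a$ for $a\ge1$,

$$
\Delta_a=-\frac1n-E_{aa}+\big(E^2(\mathrm{Id}+E)^{-1}\big)_{aa},\qquad \det(4M)=n\det(\mathrm{Id}+E)\le en .
$$

Suppose that $\|E\|=o(1)$ and $\sum_{a=0}^KE_{aa}^2=o(1)$. Then $\max_a|\Delta_a|=o(1)$, and

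$$
\sum_a\Delta_a^2=o(1+|E|^2),\qquad\Delta\le\zeta-2+|E|^2+o(1+|E|^2).
$$

Expanding the logarithms in (4) gives

$$
\log W\ge bN-\frac{bN}2\big(\zeta+(1+o(1))|E|^2\big)-o(N).\tag{A6}
$$

**The new measure.** Let $\Pi(s)$ be the orthogonal projection of $ss^\top$ onto the symmetric matrices with zero diagonal and zero row sums. The remainder $ss^\top-\mathrm{Id}-\Pi(s)$ has the form $z\mathbf 1^\top+\mathbf 1z^\top-2\operatorname{diag}z$. Taking row sums and compressing give

$$
\big((n-2)\mathrm{Id}+\mathbf 1\mathbf 1^\top\big)z=(ss^\top-\mathrm{Id})\mathbf 1,\qquad P(ss^\top-\mathrm{Id})P=\Pi(s)-2P(\operatorname{diag}z)P.\tag{A7}
$$

In particular $|z|\le2(1+|Z|)$. Define

$$
v_i=\frac1{1+bw_i^2},\qquad\tau_i=\sum_{j>i}x_j^2,\qquad\gamma_i=\frac{2b}{1+2b\tau_i}.
$$

We generate the neurons successively and keep track of the matrix martingale

$$
U_i=\sum_{j\le i}\gamma_jx_j\Xi_j,\qquad\Xi_j=\Pi(s_j)-\mathbb E[\Pi(s_j)\mid\text{past}].
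$$

Let $t_n=C_1\sqrt{n\log n}$ for a large constant $C_1$. Set $A_i=-x_iU_{i-1}$ if $\|U_{i-1}\|\le t_n$, and $A_i=0$ otherwise. Draw $s_i$ from Lemma A2 with

$$
\Sigma_i=\mathrm{Id}+\frac{v_i-1}K(\mathbf 1\mathbf 1^\top-\mathrm{Id})+A_i .
$$

This matrix has eigenvalue $v_i$ on $\mathbf 1$, and its other eigenvalues are $1+o(1)$. By (2), the lemma applies with $\varepsilon=O(1/K+K\log K/N)$. Call the resulting law of all the signs $Q$. Conditionally on the past,

$$
|\mathbb E\Pi(s_i)-A_i|\le\frac1n,\qquad\mathbb EZ_i^2=v_i+O(1/n),\qquad|\mathbb Ez_i|^2=O(1/n),\qquad\mathbb E|z_i|^2=O(1).\tag{A8}
$$

**The good event.** By (A7) and (A8), $\|\Xi_i\|\le Cn$ and $\mathbb E[\Xi_i^2\mid\text{past}]\preceq Cn\,\mathrm{Id}$, with $C$ independent of $C_1$.

We use the matrix Freedman inequality [16]. If a symmetric $n\times n$ martingale starts at zero, has increments of norm at most $R$, and has predictable quadratic variation of norm at most $v$, then its norm ever reaches $t$ with probability at most $2n\exp(-t^2/(2v+2Rt/3))$. Here $R=O(n/\sqrt N)$ and $v=O(n)$. For large $C_1$, we therefore have $\max_i\|U_i\|\le t_n$ with probability tending to one.

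On this event,

$$
\sum_ix_i(A_i+\Xi_i)=\sum_j(1-\gamma_j\tau_j)x_j\Xi_j=\frac{U_N}{2b}.
$$

Put $\Theta=\sqrt NE-\sum_ix_i(A_i+\Xi_i)$. Splitting $\sum_ix_iz_i$ into conditional means and martingale differences, (A7) and (A8) give $\mathbb E|\Theta|^2=O(N/K)$.

Let $\mathcal G$ be the event that $\max_i\|U_i\|\le t_n$ and $|\Theta|^2\le N/\sqrt K$. Then $Q(\mathcal G)\to1$. Since $U_N$ has zero diagonal, (A6) applies on $\mathcal G$ and gives

$$
\log W\ge bN-\frac{bN}2\zeta-(1+o(1))\frac{|U_N|^2}{8b}-o(N).
$$

**Total cost.** Since $\operatorname{tr}A_i=0$ and $A_i\mathbf 1=0$,

$$
-\log\det\Sigma_i=v_i-1-\log v_i+\big(\tfrac12+o(1)\big)|A_i|^2+o(1).
$$

Also $\mathbb E|U_i|^2\le n^2\sum_{j\le i}\gamma_j^2x_j^2$ and $bw_i^2v_i=1-v_i$. Combining these facts,

$$
\mathrm{KL}(Q\,\|\,\text{uniform})+\mathbb E_Q\Big[\frac{bN}2\zeta+\frac{|U_N|^2}{8b}\Big]\le-\frac12\sum_i\log v_i+\frac{n^2}4\sum_j\gamma_j^2x_j^2\Big(\tau_j+\frac1{2b}\Big)+o(T).
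$$

The last sum equals $\sum_j\gamma_jx_j^2$. This is a Riemann sum for $\log(1+2b\kappa_L)$ with mesh $O(1/N)$. All the costs are nonnegative and of order at most $T$, so conditioning on $\mathcal G$ increases them by at most $o(T)$. Inequality (A5) now proves (ii). ∎

## Appendix B. Limiting distribution

### B.1 The variational problem

Let $H$ denote differential entropy, and define

$$
F_\lambda(\nu)=H(\nu)-\frac12\int\log(1+bw^2)\,d\nu-\frac\lambda4\log\big(1+2b\kappa(\nu)\big),
$$

omitting the last term when $\lambda=0$. For $g\ge0$, let $\mu_g\propto(1+bw^2)^{-1/2}e^{-\alpha(g)w^2-gw^4}$ have second moment one. As a function of $\alpha$, the second moment decreases strictly from $\infty$ to $0$. This determines a continuous function $\alpha(g)$, and normalizability forces $\alpha(0)>0$.

**Uniqueness in (5).** Put $y=w^2$ and $\varphi=by/(1+by)$. For a polynomial $\psi$, integration by parts under $\mu_g$ gives

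$$
\mathbb E[\psi+2y\psi']=\mathbb E[\psi\,(2\alpha y+4gy^2+\varphi)].\tag{B1}
$$

Let $\psi=(y-y_1)(y-y_2)$ be the monic quadratic orthogonal to $1$ and $y$. Its zeros satisfy $0<y_1<1<y_2$. Total mass and second moment do not depend on $g$, so $\partial_g\log\mu_g=-\psi$. Consequently

$$
\alpha'=-(y_1+y_2)<-1,\qquad\kappa'=-\mathbb E\psi^2<0,
$$

where $\kappa=\kappa(\mu_g)$. Since $\psi\varphi\ge-(y_1+y_2)y$, Eq. (B1) gives $4g\,\mathbb E\psi^2\le4\kappa-y_1-y_2$. Hence $(g\kappa)'>0$. The map $g\mapsto2g(1+2b\kappa)/b$ is therefore an increasing bijection of $[0,\infty)$, and (5) has exactly one solution.

**Optimality.** We claim that $\nu_\lambda$ is the unique maximizer of $F_\lambda$ among laws with second moment one. For $\lambda=0$ this is Gibbs' inequality.

For $\lambda>0$, take such a law $\nu$ with $F_\lambda(\nu)>-\infty$, and set $g=\lambda b/(2+4b\kappa(\nu))$. Concavity of the logarithm gives

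$$
F_\lambda(\mu_g)-F_\lambda(\nu)\ge(F_0-g\kappa)(\mu_g)-(F_0-g\kappa)(\nu)=\mathrm{KL}(\nu\|\mu_g).
$$

The maximum is thus attained in the continuous family $\{\mu_g:0\le g\le\lambda b/2\}$, and every maximizer solves (5). This proves the claim.

Because $\alpha(0)>0$, Gibbs' inequality also gives

$$
F_0(\nu)<F_0(\nu_0)\qquad\text{if }\int w^2\,d\nu<1.\tag{B2}
$$

At $g=0$, Eq. (B1) with $\psi=1$ and $\psi=y$ gives $2\alpha\ge1-b$ and $2\alpha\kappa\le3$. If $\sigma^4\ge22$, then $b\le2/9$, so $2b\kappa(\nu_0)\le12/7<e-1$. In that case

$$
F_0(\nu_0)-\lambda/4\le F_\lambda(\nu_0)\le F_\lambda(\nu_\lambda).\tag{B3}
$$

**Proof of Proposition 3.** We have shown that $g$ increases with $\lambda$, that $\kappa$ decreases, and that $\alpha$ decreases to $-\infty$. Among laws with second moment one, $\mu_g$ maximizes $F_0-g\kappa$, and $F_0$ is bounded above. Comparison with densities concentrated near $\pm1$ shows that $\kappa\to1$.

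The derivative of the log-density with respect to $y$ is $-\alpha-2gy-b/(2+2by)$, a concave function of $y$. Define $\lambda_c$ by $\alpha=-b/2$. Below $\lambda_c$ this derivative is negative at $0$. Above $\lambda_c$ it is positive at $0$ and has exactly one positive zero.

As $b\to0$, continuity and monotonicity show that the critical $g$ tends to the value for which the density proportional to $e^{-gw^4}$ has second moment one. This value is $(\Gamma(3/4)/\Gamma(1/4))^2$. Finally, $\lambda_c\sim2g/b\sim g\sigma^4/2$. ∎

### B.2 Readout weights

Let $\hat\nu$ be the empirical law of the $w_i$, and $\bar\Omega$ the average of $\Omega$ over the sphere. For uniform $w$, the law $\hat\nu$ satisfies a large deviation principle at speed $N$ on the weakly compact set $\{\nu:\int w^2d\nu\le1\}$. Its rate function is $H_0-H(\nu)$, where $H_0=\frac12\log(2\pi e)$ [17].

**Finite $\lambda$.** Let $\nu$ be a bounded, compactly supported density with second moment one. Sample $N$ independent weights from $\nu$ and rescale them to the sphere. By data processing, the resulting law has relative entropy at most $N(H_0-H(\nu))$ from the uniform law. Apply (A5), Proposition 1(ii) and the law of large numbers, and then let $\nu$ run through rescaled truncations of $\nu_\lambda$. This gives

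$$
\liminf N^{-1}\log\bar\Omega\ge b-H_0+F_\lambda(\nu_\lambda).\tag{B4}
$$

Next fix any $\nu$ in the compact set, and an $L$ with $\nu\{\pm L\}=0$. The quantities $\kappa_L$, $\Psi_L/N$ and $f_L=1-\int_{|w|\le L}w^2d\hat\nu$ are functions of $\hat\nu$ that are continuous at $\nu$. Apply Proposition 1 and the large deviation upper bound on shrinking neighborhoods of $\nu$, and then let $L\to\infty$. The contribution of these neighborhoods to $\bar\Omega$ has limiting exponential rate at most

$$
b-H_0+\begin{cases}F_\lambda(\nu)&\text{if }\int w^2d\nu=1,\text{ by (i)},\\ F_0(\nu)-\lambda/4&\text{if }\int w^2d\nu<1,\text{ by (iii)}.\end{cases}
$$

The first rate is strictly below (B4) unless $\nu=\nu_\lambda$. In particular, if $\lambda>0$, then $\hat\nu$ does not converge to $\nu_0$ for any $\sigma^4>4$.

If $\lambda=0$ or $\sigma^4\ge22$, the second rate is also strictly below (B4), by (B2) and (B3). Compactness then gives $\hat\nu\to\nu_\lambda$.

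**Infinite $\lambda$.** For fixed $\varepsilon>0$, the event that all $|w_i|$ lie within $\varepsilon$ of $1$ has probability at least $e^{-CN}$ on the sphere. Proposition 1(ii) therefore gives

$$
\log\bar\Omega\ge-\frac{K^2}4\log(1+2b)-o(K^2).\tag{B5}
$$

By (i), for each fixed $L$ we have $\kappa_L\le1+1/L$ with probability tending to one. Since $\kappa(\nu_0)>1$, this excludes convergence to $\nu_0$ for any $\sigma^4>4$.

If $\sigma^4\ge9$, then $\log(1+2b)\le\log2.6<1$. For large $L$, part (iii) and (B5) give $f_L<1/L$ with probability tending to one. Then

$$
\frac1N\sum_{i\in S}(w_i^2-1)^2\le\kappa_L-2(1-f_L)+1\le\frac3L,
$$

while at most $N/L^2$ neurons lie outside $S$. The signs of the $w_i$ are independent and fair, because $W$ depends only on their squares. Hence $\hat\nu\to\nu_\infty$.

### B.3 Gains and input weights

It remains to show that $\hat\nu\to\nu_\lambda$ implies $\hat\rho\to\rho_\lambda$. By (B4) and (B5), $\bar\Omega\ge e^{-CT}$. Together with (A2), this shows that the law of $(w,D)$ has relative entropy $O(T)$ from the reference law. It also shows that $\Delta\le CT/N=o(K)$ with probability tending to one.

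Given $w$, the contexts are exchangeable. Split them into $\lfloor K/k\rfloor$ groups of size $k$. Relative entropy with respect to a product law is superadditive, so the first group has mean conditional relative entropy $O(T/K)=o(N)$.

For fair gains and any fixed $w$, the empirical average of a bounded function of $(w_i,D_{i1},\dots,D_{ik})$ concentrates exponentially in $N$. The inequality $Q(A)\le(\mathrm{KL}(Q\|R)+\log2)/\log(1/R(A))$ transfers this law of large numbers to uniform solutions. In the limit, the $k$ gains are therefore fair and independent of $w$ and of each other.

For the input weights, return to the notation of A.2. Direct calculation gives

$$
\frac1N\sum_i|w_i(M^{-1}-4P)D_i|^2=4(\Delta+2-\zeta),\qquad\frac1N\sum_i|w_i(4PD_i-2s_i)|^2=4\zeta .
$$

It follows that

$$
\frac1N\sum_i|w_iM^{-1}D_i-2w_is_i|^2\le8(\Delta+2).\tag{B6}
$$

The right side is $o(K)$ with probability tending to one. By exchangeability, the contribution of each fixed coordinate $a$ tends to zero in probability. The mean square of $(w_iM^{-1}D_i)_a$ is $(M^{-1})_{aa}$, so $\Delta_a\to0$ as well.

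We can generate $r_a$ in (3) by projecting an independent standard Gaussian vector $\xi_{\cdot a}$ onto $\ker V^\top$ and rescaling. This subspace has codimension $K=o(N)$, so $|r_a-\sqrt\eta\,\xi_{\cdot a}|^2/N\to0$ in probability. This gives (6) and completes the proof of Theorem 2. ∎

### B.4 Small weight scale

Use the signs of A.4. With reference probability $2^{-n^2}$, the first $n$ neurons carry the rows of a fixed Hadamard matrix. With probability $e^{-O(N\log N)}$, the readout lies within distance $1/N$ of the vector whose first $n$ entries are $\sqrt{N/n}$ and whose other entries vanish.

On these events $|G-\mathrm{Id}|\le2/\sqrt N$, so (A6) gives $\log W\ge-O(N)$. Thus $\bar\Omega\ge2^{-K^2-o(K^2)}$.

Comparison with Proposition 1(i) shows that, for each $\varepsilon>0$, we have $1+2b\kappa_L\le16+\varepsilon$ with probability tending to one. Cauchy–Schwarz gives $1-f_L\le\sqrt{\kappa_L}$, and $15/(2b)=15\eta/8<1$. This proves the bound in Proposition 4. Convergence to $\rho_\infty$ is excluded because it would force $f_2\to0$. ∎

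## Appendix C. Large-$K$ limit of the maximum entropy distribution

Define $M,\Delta_a,\Delta,\zeta$ with expectations in place of averages over neurons. Inequalities (A1) and (B6) remain valid.

For a given law of $(w,D)$, the constraints force $I-wM^{-1}D$ to be orthogonal to $wD$ in $L^2$, with coordinate second moments $\eta(1-b\Delta_a)$. The entropy is largest when these coordinates are centered Gaussians, independent of each other and of $(w,D)$. Let $J$ be the mean relative entropy of the law of $D$ given $w$ from fair gains. Up to a constant, $p_K$ maximizes

$$
\mathcal S=H(w)-J+\frac12\sum_a\log(1-b\Delta_a).
$$

By (A1) and Gibbs' inequality,

$$
\mathcal S\le H(w)-J-\frac b2\Delta\le b+H(w)+\mathbb E_w\log\mathbb E_{\text{fair}}\,e^{-bw^2Z^2/2}.\tag{C1}
$$

The last logarithm lies in $[-bw^2/2,0]$ and converges locally uniformly to $-\frac12\log(1+bw^2)$. Entropy is upper semicontinuous under a bound on the second moment. Along any subsequence on which the law of $w$ converges to some $\nu$, we therefore have $\limsup\mathcal S\le b+F_0(\nu)$.

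For a lower bound, take $w\sim\nu_0$ and give $D$ conditional probabilities proportional to $e^{-bw^2Z^2/2}$. Then $\zeta\le1$. By symmetry, $4M$ has eigenvalue $K+\zeta$ on $\mathbf 1$ and eigenvalue $(K-\zeta)/(K-1)$ on $\mathbf 1^\perp$. Hence $\Delta=\zeta-2+O(1/K)$ and $\Delta_a=\Delta/K$. Both inequalities in (C1) are then equalities up to $o(1)$, so this choice gives $\mathcal S\to b+F_0(\nu_0)$.

By B.1, the law of $w$ under $p_K$ must converge to $\nu_0$. Since $H(w)\le H_0$ and $\Delta\ge-2$, the first inequality in (C1) also shows that $J$ and $\Delta$ remain bounded.

The maximizer $p_K$ is unique, so it is exchangeable over contexts. Superadditivity shows that its first $k$ gains have mean conditional relative entropy $O(1/K)$. Likewise, each coordinate contributes $O(1/K)$ to (B6), and $\Delta_a=O(1/K)$. The joint law therefore converges to (6) with $\lambda=0$, which proves Proposition 5. ∎
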